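# Hyperspectral Super-Resolution: The Exact Pixel Cost of Splitting the Block Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperspectral super-resolution (HSR) reconstructs a super-resolution image (SRI) from a hyperspectral image (HSI) and a multispectral image (MSI). For $R$ materials with generic rank-$L$ abundance maps, Zhang, Fu, Huang and Wang proved that coupled block-term decomposition (BTD) needs only $R$ HSI pixels, provided that the MSI meets a Kruskal-type condition. Their estimator is given the true block size. In the same noiseless setting, we determine how far the guarantee extends when the blocks are split into $F$ pieces of sizes $\ell_1,\dots,\ell_F$. If both sides of the HSI are at least $4L$ (or $2L$, for equal pieces), almost sure recovery holds exactly when the HSI has at least $RL^2-\sum_f(\ell_f^2-1)$ pixels. For the canonical polyadic decomposition (CPD), where all pieces have rank one, we settle every HSI size: $RL^2$ pixels are necessary, but they are not always sufficient. This rests on an exact criterion for a generic partitionwise Khatri–Rao product with equal-sized blocks to have full column rank. Nonnegativity constraints change neither threshold when both sides of the HSI are at least $L$.

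## 1. Introduction

An HSI has many bands and few pixels, whereas an MSI has many pixels and few bands. Tensor models give conditions under which such a pair determines the SRI. Kanatsoulis et al. [2] showed that coupled CPD recovers a generic image of CP rank $F$ from $F$ HSI pixels, when $F$ is small enough for the MSI to have a unique CPD.

Zhang et al. [1] replaced the CPD by a BTD in rank-$(L,L,1)$ terms, whose factors are abundance maps and spectral signatures. They proved that $R$ HSI pixels suffice. They also compared their method numerically with coupled CPD, with and without nonnegativity. Later work treats unknown spatial degradation [4], endmember variability [5] and unregistered images [6].

The guarantee of [1] assumes that the fitted blocks have the true size. Yet the same image is also an exact BTD with smaller blocks, and an exact CPD with $RL$ terms. It is natural to ask whether the guarantee extends to these fits, which need less knowledge of the scene. The count in [2] suggests that $RL$ pixels might do, but it does not apply, because the CPD of a block term is not unique. The closest result we know is due to Prévost et al. [3], who showed that coupled CPD can succeed without uniqueness. Their argument uses the Tucker model. For a large MSI with fewer than $R$ bands, it requires an HSI of size $RL\times RL$.

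In this work, we show that the right order for the CPD is $RL^2$ pixels, and we find the exact condition. For other splittings we find the exact pixel count when the HSI is not too narrow. Cutting every block in two already raises the count from $R$ to $R(L^2/2+2)$. Thus the theorem of [1] cannot be extended to split blocks at anything like its own pixel count. It also follows that the method of [1] has a provable advantage over its two baselines, and that this advantage does not come from nonnegativity.

## 2. Preliminaries and Prior Work

### 2.1 Block Terms and Their Splittings

Let $A=[A_1,\dots,A_R]$ and $B=[B_1,\dots,B_R]$ have blocks of $L$ columns. The tensor $\sum_r(A_rB_r^\top)\circ c_r$ is unchanged by

$$(A,B)\mapsto(AG,BG^{-\top}),\qquad G=\mathrm{diag}(G_1,\dots,G_R),\quad G_r\in GL_L. \tag{1}$$

For the BTD this freedom is harmless. For a finer decomposition, each $G$ gives a different set of terms. This is the partial uniqueness of the CPD studied in [9]. Uniqueness of the BTD itself is treated in [7, 8].

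### 2.2 The Partitionwise Khatri–Rao Product

For partitioned matrices, write $X\odot_pY=[X_1\otimes Y_1,\dots,X_R\otimes Y_R]$. As we recall it, Part I of [7] states that this matrix generically has maximal rank. Theorem 3 below shows that there are exceptions.

The exceptions are described by the following set. For $R\ge2$, put $p_0=0$ and $p_{k+1}=R/(R-p_k)$, stopping if the value $R$ is reached. Define

$$\Sigma_R=\{p_k\}_k\ \cup\ \{R-p_k\}_k\ \cup\ \{\theta:\theta(R-\theta)\ge R\}.$$

Thus $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\tfrac32,2,3\}$. For $R\ge4$, the last set is a closed interval containing $\sqrt R$, and the $p_k$ increase to its left endpoint. Kruglyak, Rabanovich and Samoilenko [14] found $\Sigma_R$ as the set of scalars that are sums of $R$ orthogonal projections.

## 3. Signal Model and Background

A *scene* is a triple $A\in\mathbb R^{I_M\times RL}$, $B\in\mathbb R^{J_M\times RL}$, $C\in\mathbb R^{K_H\times R}$. It is *positive* if all its entries are. As in [1], the SRI, HSI and MSI are

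$$\underline Y_S=\sum_{r=1}^R(A_rB_r^\top)\circ c_r,\qquad \underline Y_H=\underline Y_S\times_1P_1\times_2P_2,\qquad \underline Y_M=\underline Y_S\times_3P_3 .$$

**Standing assumptions.** The matrices $P_1\in\mathbb R^{I_H\times I_M}$, $P_2\in\mathbb R^{J_H\times J_M}$ and $P_3\in\mathbb R^{K_M\times K_H}$ are known and have full row rank. Moreover $I_H<I_M$, $K_M<K_H$, and

$$k_A+k_B+k_C\ge2R+2, \tag{2}$$

where $k_A=\min(\lfloor I_M/L\rfloor,R)$, $k_B=\min(\lfloor J_M/L\rfloor,R)$ and $k_C=\min(K_M,R)$.

A *fit with sizes* $\ell_1,\dots,\ell_F$ is a real decomposition

$$\widehat{\underline Y}=\sum_{f=1}^F(\hat A_f\hat B_f^\top)\circ\hat c_f ,$$

where $\hat A_f$ and $\hat B_f$ have $\ell_f$ columns. It is *exact* if it reproduces both observations. The model *recovers* a scene if an exact fit exists and every exact fit has $\widehat{\underline Y}=\underline Y_S$. The *nonnegative model* allows only nonnegative factors.

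The criterion proposed in [1] is the nonnegative model with $F=R$ and $\ell_f=L$. Its baselines, STEREO and CNN-CPD, are the unconstrained and nonnegative models with all $\ell_f=1$.

**Theorem 1** ([1]). *If $I_MJ_M\ge L^2R$ and $I_HJ_H\ge R$, then the model with $R$ blocks of size $L$ recovers almost every scene.*

## 4. Main Results

### 4.1 Identifiability with Split Blocks

A *grouping* is a map $g:\{1,\dots,F\}\to\{1,\dots,R\}$ with $\sum_{g(f)=r}\ell_f=L$ for every $r$. If $\sum_f\ell_f\le RL$ and no grouping exists, then almost surely no fit is exact (Lemma 2). For sizes that admit a grouping, set

$$w=RL^2-\sum_{f=1}^F(\ell_f^2-1).$$

**Theorem 2.** *Let the sizes admit a grouping. Assume that $\min(I_H,J_H)\ge4L$, or that all $\ell_f$ are equal and $\min(I_H,J_H)\ge2L$.*

*(a) If $I_HJ_H\ge w$, the model recovers almost every scene, and the nonnegative model recovers almost every positive scene.*

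*(b) If $I_HJ_H<w$, there is a nonempty open set of positive scenes, each of which has a positive exact fit with a wrong SRI.*

The proof is in Appendix B. For the true sizes, $w=R$, as in Theorem 1. For equal sizes $\ell$, we have $w=R(L^2-L\ell+L/\ell)$.

The jump has a simple cause. The MSI cannot see the matrix $G$ in (1). The HSI must therefore separate the pieces for all $G$ at once.

### 4.2 Identifiability of Coupled CPD

For the CPD we can remove the restriction on the sides of the HSI. The tool is the following result, which does not use the standing assumptions.

**Theorem 3.** *Let $R\ge2$, and let $X_r\in\mathbb R^{i\times L_1}$ and $Y_r\in\mathbb R^{j\times L_2}$, $r=1,\dots,R$, be generic. Then $X\odot_pY$ has full column rank if and only if some $\theta\in\Sigma_R$ satisfies $RL_2/j\le\theta\le i/L_1$.*

**Theorem 4.** *Coupled CPD with $F$ terms recovers almost every scene if and only if $F=RL$ and*

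$$\frac{RL}{J_H}\le\theta\le\frac{I_H}{L}\quad\text{for some }\theta\in\Sigma_R. \tag{3}$$

*If $\min(I_H,J_H)\ge L$, the same two conditions are necessary and sufficient for nonnegative coupled CPD to recover almost every positive scene.*

These are proved in Appendices C and D. Condition (3) implies $I_HJ_H\ge RL^2$. For a square HSI it reads

$$I_H\ge L\sqrt R\quad(R\ge4),\qquad I_H\ge2L\quad(R=2,3).$$

When (3) fails, our proof gives an open set of bad scenes. With about half of $RL^2$ pixels, almost every scene is bad for the unconstrained CPD. Here nonnegativity does make a difference.

**Theorem 5.** *(a) If $I_HJ_H<RL(L+1)/2$, then for almost every scene, coupled CPD fails for every $F$. For $F\ge RL$, its exact fits have unbounded error.*

*(b) If $I_HJ_H<RL$, then for almost every positive scene, nonnegative coupled CPD fails for every $F$.*

*(c) If $I_HJ_H\ge RL$, $I_M\ge I_H+L$, $J_M\ge J_H+L$ and $P_3\ge0$, then nonnegative coupled CPD with $F=RL$ recovers a nonempty open set of positive scenes.*

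The proof is in Appendix D.

## 5. Examples

Both examples use the MSI size $145\times145\times4$ from [1]. They concern exact BTD scenes, and we make no claim about the real image used there.

First let $R=8$ and $L=10$. The table gives the smallest square HSI for which recovery is almost sure.

| Fitted block size | $w$ | Smallest square HSI |
|---|---|---|
| 10 (true size) | 8 | $3\times3$ |
| 5 | 416 | $21\times21$ |
| 2 | 680 | $27\times27$ |
| 1 (CPD) | 800 | $29\times29$ |

The Tucker argument would require $80\times80$ in the last row.

Next let $L=20$ and $I_H=J_H=29$, as in [1]. Theorem 1 covers $2\le R\le8$. For $R=2$, the HSI has $841\ge RL^2=800$ pixels, but (3) fails.

This failure can be seen directly. Two 20-dimensional subspaces of $\mathbb R^{29}$ intersect, so there are nonzero vectors with $P_1A_1x_1=P_1A_2x_2$ and $P_2B_1y_1=P_2B_2y_2$. Whenever $y_r^\top x_r\ne0$, a multiple of $(A_rx_r)(B_ry_r)^\top$ is a term in some rank-one splitting of the $r$th map. The HSI then cannot tell these two terms apart. A spectrum in $\ker P_3$ can be moved from one to the other without changing either observation.

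## 6. Conclusions

Under the Kruskal-type condition of [1], the guarantee of $R$ pixels depends on keeping the blocks whole. We determined the cost of splitting them for the unconstrained CPD at every HSI size, and for other splittings when the HSI is not too narrow. Three questions remain open: narrow HSIs for general splittings, general block fits of total rank above $RL$, and the sharpness of Theorem 5(a).

## Appendix A. The Set of Exact Fits

Write $i=I_H$, $j=J_H$, $N=RL$, $\bar A=P_1A$, $\bar B=P_2B$, $S_r=A_rB_r^\top$ and $d_r=P_3c_r$. Let $U_r$ and $V_r$ be the column spaces of $A_r$ and $B_r$.

Call a scene *regular* if these spaces have dimension $L$, and any $k_A$ of the $U_r$, any $k_B$ of the $V_r$ and any $k_C$ of the $d_r$ are independent. Regular scenes form an open set of full measure.

For a regular scene, the spaces $U_r\otimes V_r$ are independent. Indeed, (2) gives $k_A+k_B>R$. Fix $r$, and divide the other indices into two sets of sizes less than $k_A$ and $k_B$. Project onto $U_r$ so as to kill the first set, and onto $V_r$ so as to kill the second. This isolates term $r$ in any relation. Likewise, the spaces $U_r\otimes d_r$ are independent.

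The next lemma uses Koszul flattenings [10]. Related flattenings give uniqueness of the CPD in [11, 12].

**Lemma 1.** *For a regular scene, $\underline Y_M$ has CP rank $N$. The terms of any $N$-term CPD fall into $R$ groups of $L$. In group $r$, the third factors are parallel to $d_r$ and the terms sum to $S_r\circ d_r$.*

*Proof.* Let $E$ be the span of the $d_r$, which has dimension $k_C$. Put $q=R-k_A+1\ge1$ and $p=k_C-1-q$. By (2), $p\ge R-k_B\ge0$.

For $0\ne d\in E$, let $\Omega_d$ be the matrix of the pairing $(\xi,\eta)\mapsto\det(\xi\wedge d\wedge\eta)$ on $\wedge^qE\times\wedge^pE$. It has rank $\nu=\binom{k_C-1}{q}$. Its column space is $\wedge^q(d^\perp)$, the alternating $q$-forms that vanish when one argument is $d$. Its row space is $\wedge^p(d^\perp)$. The matrix $\Phi=\sum_rS_r\otimes\Omega_{d_r}$ is a linear function of $\underline Y_M$.

*The rank.* Suppose that $\sum_r\omega_r=0$ with $\omega_r\in U_r\otimes\wedge^q(d_r^\perp)$. Evaluate at $d_Q=\wedge_{s\in Q}d_s$, where $|Q|=q$. The terms with $r\in Q$ vanish. The other $R-q<k_A$ terms lie in independent spaces, so they vanish too. The $d_Q$ span $\wedge^qE$, so every $\omega_r$ is zero.

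Thus the summands of $\Phi$ have independent column spaces. Since $R-p\le k_B$, the same holds for their row spaces. Hence $\operatorname{rank}\Phi=N\nu$.

Given any CPD, project its third factors onto $E$. Each term contributes rank at most $\nu$ to $\Phi$, so at least $N$ terms are needed. In an $N$-term CPD all third factors already lie in $E$, since otherwise some projection onto $E$ would remove a term.

*The terms.* Let $a\circ b\circ d$ be a term of an $N$-term CPD. The ranks of the $N$ contributions add up to $\operatorname{rank}\Phi$, so each has its column space inside that of $\Phi$:

$$a\otimes\wedge^q(d^\perp)\subseteq\sum_rU_r\otimes\wedge^q(d_r^\perp).$$

Call a $q$-set $Q$ *good* if $(d_s)_{s\in Q}$ is independent modulo $d$. For good $Q$, evaluation at $d_Q$ gives an expansion $a=\sum_{r\notin Q}u_r$ with $u_r\in U_r$.

If two good sets differ by one exchange, their expansions together involve at most $R-q+1=k_A$ spaces, so they coincide. Since $q\le k_C-1$, the good sets are the bases of a matroid, and they are connected by exchanges. So all the expansions coincide.

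Every $r$ with $d_r$ not parallel to $d$ lies in some good set, and therefore has $u_r=0$. As $a\ne0$ and $k_C\ge2$, exactly one $d_r$ is parallel to $d$, and $a\in U_r$.

Finally, independence of the spaces $U_r\otimes d_r$ shows that the terms assigned to $r$ sum to $S_r\circ d_r$. There are at least $L$ of them for each $r$, hence exactly $L$. ∎

Given a grouping $g$, order the fitted blocks by group. Below, $G$ is always as in (1), and $\Lambda=\mathrm{diag}(\lambda_1I_{\ell_1},\dots,\lambda_FI_{\ell_F})$. Consider the equation

$$\bar AM\bar B^\top=0,\qquad M=G\Lambda G^{-1}. \tag{4}$$

**Lemma 2.** *Let the scene be regular, and let $\sum_f\ell_f\le N$.*

*(a) Every exact fit determines a grouping and, after rescaling, has spatial factors $AG$ and $BG^{-\top}$. Each band of $\widehat{\underline Y}-\underline Y_S$ equals $AMB^\top$ for a solution $M$ of (4) with this $G$.*

*(b) If real $G$ and $\Lambda\ne0$ solve (4), there are exact fits with arbitrarily large error. If also $AG$, $BG^{-\top}$ and $C$ are positive, there is a positive exact fit with a wrong SRI.*

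*Proof.* (a) Expand the fitted MSI into rank-one terms and apply Lemma 1. This gives a grouping, and we may rescale so that $P_3\hat c_f=d_{g(f)}$. The columns in group $r$ form a rank factorization of $S_r$, which gives $G_r$. For band $k$, take $\lambda_f=\hat c_f(k)-c_{g(f)}(k)$. Equation (4) then says that the HSI is matched.

(b) Choose $0\ne z\in\ker P_3$. Use the spatial factors $AG$ and $BG^{-\top}$ with $\hat c_f=c_{g(f)}+t\lambda_fz$. The error is $t(AMB^\top)\circ z$, which neither sensor sees. It is nonzero for $t\ne0$, because the spaces $U_r\otimes V_r$ are independent. Small $t$ preserves positivity. ∎

The next lemma lets us work over $\mathbb C$.

**Lemma 3.** *Fix a grouping. Suppose that (4) has a nonzero complex solution for a Zariski dense set of complex pairs $(\bar A,\bar B)$. Then a nonempty open set of real scenes has wrong exact fits. If $\min(i,j)\ge L$, the scenes and the wrong fits can be taken positive.*

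*Proof.* Put $X=\bar AG$ and $Y=\bar BG^{-\top}$, partitioned into the fitted blocks. Then (4) reads $\sum_f\lambda_fX_fY_f^\top=0$. Let $T$ be the support of $\lambda$. The rows of $X_T$ and of $Y_T\Lambda_T$ annihilate each other, so

$$X_T=[X',0]\,Q,\qquad Y_T=[0,Y']\,Q^{-\top}\Lambda_T^{-1}, \tag{5}$$

where $Q$ is invertible and $X'$, $Y'$ occupy complementary columns. Conversely, (5) gives a solution for any $X'$, $Y'$, any invertible $Q$, $\Lambda_T$, and any blocks outside $T$. Call these the *parameters*.

There are finitely many choices of $T$ and of the width of $X'$. For one of them, the map

$$\Psi:(\text{parameters},G)\mapsto(XG^{-1},YG^\top)$$

is dominant. By equivariance, the rank of its differential does not depend on $G$. Since $\Psi$ is defined over $\mathbb R$, it is a submersion at $G=I$ for a dense set of real parameters. Its real image therefore contains an open set, and Lemma 2(b) gives the first claim.

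Now let $\min(i,j)\ge L$. By dominance, we can choose real parameters for which all $X_f$ and $Y_f$ have full column rank. Pick vectors $\phi,\psi$ with $\phi^\top X_fY_f^\top\psi\ne0$ for all $f$.

The real family (5) is preserved by $(X_f,Y_f)\mapsto(X_fE_f,\gamma_fY_fE_f^{-\top})$ for invertible $E_f$ and $\gamma_f\ne0$. The general linear group is transitive on vector–covector pairs with a given nonzero pairing. We may therefore arrange that $\phi^\top X=\psi^\top Y=\mathbf 1^\top$.

The family is also preserved by left multiplication. Multiplying $X$ by $P_1\mathbf 1\phi^\top+\epsilon I$, with $\epsilon$ small, moves all its columns into the open cone $P_1\mathbb R^{I_M}_{>0}$. Treat $Y$ in the same way. Then perturb the parameters so that $\Psi$ is a submersion there.

We now have $X=P_1A^0$ and $Y=P_2B^0$ with $A^0,B^0$ positive. Every $(A,B)$ near $(A^0,B^0)$ has a nonzero real solution of (4) with $G$ near $I$. So $AG$ and $BG^{-\top}$ are positive, and Lemma 2(b) applies to all regular positive scenes with such $(A,B)$. ∎

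## Appendix B. Proof of Theorem 2

We count dimensions over $\mathbb C$, in the manner of [16]. Fix a grouping, and let $\mathcal M$ be the set of all matrices $G\Lambda G^{-1}$. For distinct $\lambda_f$, the orbit of $\Lambda$ has dimension $RL^2-\sum_f\ell_f^2$. The closure $\overline{\mathcal M}$ is therefore an irreducible cone of dimension $w$.

Let $\delta(\rho)$ be the dimension of the set of rank-$\rho$ matrices in $\overline{\mathcal M}$. For a fixed $M$ of rank $\rho$, let $c(\rho)$ be the codimension of $\{(\bar A,\bar B):\bar AM\bar B^\top=0\}$. Define

$$H(z,x)=z-\frac{\max(z-x,0)^2}{z}\qquad(z>0,\ x\ge0).$$

This function is homogeneous of degree one, nondecreasing in each argument and concave in $x$. It is at least $\min(z,x)$.

**Step 1: $c(\rho)\ge H(ij,\ \rho\min(i,j)/2)$.**

A rank factorization of $M$ turns the equation into $XY^\top=0$, with $X\in\mathbb C^{i\times\rho}$ and $Y\in\mathbb C^{j\times\rho}$ free. Put $v=\rho-u$. The solutions with $\operatorname{rank}X=u$ have codimension

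$$(i-u)v+ju=ij-(i-u)(j-v).$$

If $v\ge j$, this is at least $ij$. Otherwise, by the AM–GM inequality, it is at least

$$ij-ij\Big(1-\frac{u}{2i}-\frac{v}{2j}\Big)^2=H\Big(ij,\frac{uj+vi}{2}\Big).$$

The claim follows from $uj+vi\ge\rho\min(i,j)$.

**Step 2: if all $\ell_f=\ell$, then $\delta(\rho)\le H(w,L\rho)$.**

Put $n=L/\ell$ and $e=L-\ell+1/\ell$, so that $w=RLe$. By concavity and homogeneity, it suffices to show that the possible blocks $M_r$ of rank $t$ form a set of dimension at most $H(Le,Lt)$. This is clear for $t=0$ and for $t\ge e$. So let $0<t<e$, which forces $n\ge2$ and $t<L$.

Passing to limits, each block satisfies $\prod_{s=1}^n(M_r-\lambda_sI)=0$ for some scalars with $\dim\ker(M_r-\lambda_sI)\ge\ell$. Since $M_r$ is singular, one $\lambda_s$ is zero. The restriction $M'$ of $M_r$ to its image thus has a minimal polynomial of degree at most $n-1$.

Let $\kappa$ be the dimension of the centralizer of $M'$, and let $k$ be the number of its distinct nonzero eigenvalues. Then $\kappa$ is the sum of the squares of the parts of the conjugate Jordan partitions. There are at most $n-1$ parts, and they sum to $t$. Each nonzero eigenvalue contributes a part of size at least $\ell$. Hence $\kappa\ge t^2/(n-1)$ and $\kappa\ge k\ell^2$.

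Among $t\times t$ matrices, those of a given such Jordan type therefore have codimension at least

$$\kappa-k\ge(1-\ell^{-2})\frac{t^2}{n-1}=t^2\,\frac{L-e}{L-\ell}\ge t^2\,\frac{L-e}{e}.$$

The block $M_r$ is determined by its image, by $M'$, and by its values on a complement of the image. The dimension is thus at most

$$2t(L-t)+t^2-t^2\frac{L-e}{e}=2Lt-\frac{Lt^2}{e}=H(Le,Lt).$$

**Step 3: comparison.**

In the equal-size case with $\min(i,j)\ge2L$, put $h_\rho(z)=H(z,L\rho)$. In the case $\min(i,j)\ge4L$, put $h_\rho(z)=\min(z,2L\rho)$, and recall that $L\times L$ matrices of rank $t$ form a set of dimension at most $2Lt$. In both cases,

$$\delta(\rho)\le h_\rho(w),\qquad c(\rho)\ge h_\rho(ij). \tag{6}$$

Also, $h_\rho$ is nondecreasing, and $z-h_\rho(z)$ is strictly increasing wherever it is positive.

*Part (a).* If $ij\ge w$, then (6) gives $\delta(\rho)\le c(\rho)$. So the triples $(\bar A,\bar B,M)$ with $0\ne M\in\overline{\mathcal M}$ and $\bar AM\bar B^\top=0$ form a set of dimension at most $(i+j)N$. Its nonempty fibers over $(\bar A,\bar B)$ have positive dimension, because $M$ can be scaled. Its projection therefore lies in a proper subvariety.

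There are finitely many groupings, and $P_1,P_2$ are onto. Thus, for almost every scene, (4) forces $M=0$ for all groupings. By Lemma 2(a), every exact fit is correct. Splitting the true factors gives an exact fit, which is nonnegative if the scene is.

*Part (b).* Let $ij<w$. The set $\partial=\overline{\mathcal M}\setminus\mathcal M$ has dimension at most $w-1$. The triples with $M\in\partial$ of rank $\rho$ form a set of dimension at most

$$(i+j)N+\min(\delta(\rho),w-1)-c(\rho).$$

We claim that this is less than $(i+j)N+w-ij$. If $c(\rho)\ge ij$, this is clear. Otherwise $ij-h_\rho(ij)>0$, so $w-h_\rho(w)>ij-h_\rho(ij)$, and (6) gives the claim.

For general $(\bar A,\bar B)$, the solutions in $\partial$ therefore form a set of dimension less than $w-ij$. But $ij$ linear equations cut the cone $\overline{\mathcal M}$ in dimension at least $w-ij\ge1$. So there is a nonzero solution in $\mathcal M$, and Lemma 3 completes the proof. ∎

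## Appendix C. Proof of Theorem 3

Generic ranks over $\mathbb R$ and $\mathbb C$ agree, so we work over $\mathbb C$. If $i<L_1$ or $j<L_2$, both conditions fail, because $\Sigma_R\subseteq\{0\}\cup[1,R]$. Assume that $i\ge L_1$ and $j\ge L_2$.

In this appendix, $U_r$ and $V_r$ are the column spaces of $X_r$ and $Y_r$. Define

$$\mu=\max_{0\ne W\subseteq\mathbb C^j}\frac{\sum_r\dim(W\cap V_r)}{\dim W}.$$

We show that the product has full column rank exactly when $\mu\le i/L_1$. We then show that $\mu$ is the least element of $\Sigma_R$ that is at least $RL_2/j$. Step 2 adapts the reflections of [14], and Step 3 resembles Reineke's argument for Kronecker quivers [15].

**Step 1: reduction to $\mu$.**

We use Schofield's theorem [13, Theorem 5.4]. For independent general complex representations, with dimension vectors $\alpha$ and $\beta$, of a quiver without oriented cycles,

$$\dim\mathrm{Ext}^1=\max_{\alpha'}\big(-\langle\alpha',\beta\rangle\big).$$

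Here $\alpha'$ runs over the dimension vectors of the subrepresentations of a general representation of dimension $\alpha$. The Euler form is $\langle\alpha,\beta\rangle=\dim\mathrm{Hom}-\dim\mathrm{Ext}^1$.

Take the quiver with $R$ sources and one sink, and the representations $(\mathbb C^j;V_r)$ and $(\mathbb C^i;U_r^\perp)$. The homomorphisms are the matrices $Z$ with $X_r^\top ZY_r=0$ for all $r$. They form the left null space of $X\odot_pY$.

For $\alpha'=(n;l_1,\dots,l_R)$, the Euler form is $\langle\alpha',\beta\rangle=in-L_1\sum_rl_r$. In particular $\langle\alpha,\beta\rangle=ij-RL_1L_2$, so $\dim\mathrm{Ext}^1$ is the nullity of $X\odot_pY$. By Schofield's theorem, it vanishes exactly when $\mu\le i/L_1$.

**Step 2: $\mu\in\Sigma_R$.**

Say that subspaces $W_1,\dots,W_R$ of $W\ne0$ are *semistable of density $\theta$* if

$$\sum_r\dim(W'\cap W_r)\le\theta\dim W'\quad\text{for all }W'\subseteq W,$$

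with equality for $W'=W$. A maximizer in the definition of $\mu$ gives such a system of density $\mu$. We show that every such density lies in $\Sigma_R$, using two operations.

First, the annihilators $W_r^\perp\subseteq W^*$ are semistable of density $R-\theta$. This follows by summing

$$\dim(W'^\perp\cap W_r^\perp)=\dim W'^\perp-\dim W_r+\dim(W'\cap W_r).$$

Second, let $\theta>1$. Semistability forces $\sum_rW_r=W$. So the kernel $Z$ of the sum map $\bigoplus_rW_r\to W$ has dimension $(\theta-1)\dim W$. Let $\pi_r:Z\to W_r$ be the projections.

For $Z'\subseteq Z$, put $m=\sum_r\dim\pi_r(Z')$ and $W'=\sum_r\pi_r(Z')$. Then $m\le\theta\dim W'$ and $\dim Z'\le m-\dim W'$. Therefore

$$m\ge\frac{\theta}{\theta-1}\dim Z'.$$

Equality holds for $Z'=Z$, since $m\le\theta\dim W$. Hence the subspaces $\ker\pi_r\subseteq Z$ are semistable of density $\theta'=R-\theta/(\theta-1)$.

Suppose that some density lies outside $\Sigma_R$. By the first operation, some density $\theta$ then lies in a gap $(p_k,p_{k+1})$. Take $k$ minimal. We cannot have $k=0$, because a line in a nonzero $W_r$ forces $\theta\ge1$. The map $\theta\mapsto\theta'$ is increasing and sends $p_s$ to $p_{s-2}$ for $s\ge2$. So $k=1$ would give $\theta'<0$, and $k\ge2$ would contradict minimality.

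**Step 3: minimality of $\mu$.**

Taking $W=\mathbb C^j$ gives $\mu\ge\theta_0:=RL_2/j$. Suppose that some $\tau\in\Sigma_R$ satisfies $\theta_0\le\tau<\mu$.

The function $W\mapsto\sum_r\dim(W\cap V_r)-\mu\dim W$ is supermodular and nonpositive. Its zeros are thus closed under sums, and there is a unique largest one, $W$. Since $\mu>\theta_0$, its dimension $n$ is less than $j$.

The set of dimension vectors of subrepresentations of a general representation is invariant under permuting the sources. Uniqueness of $W$ therefore forces all $\dim(W\cap V_r)$ to have a common value $l$.

For fixed $W$, the condition $\dim(W\cap V_r)=l$ has codimension $l(j-n-L_2+l)$ in the Grassmannian containing $V_r$. A general tuple $(V_r)$ admits such a $W$, and $W$ has $n(j-n)$ parameters. Hence

$$n(j-n)\ge Rl\,(j-n-L_2+l).$$

With $\mu=Rl/n$ and $\eta=R(L_2-l)/(j-n)$, this says that $\mu(R-\eta)\le R$. Since $\theta_0$ is a proper convex combination of $\mu$ and $\eta$, we have $\eta<\theta_0\le\tau$. So $\mu(R-\tau)<R$.

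However, any two elements $\tau<\mu$ of $\Sigma_R$ satisfy $\mu(R-\tau)\ge R$. If $\tau(R-\tau)\ge R$, this is immediate. Otherwise the next element of $\Sigma_R$ after $\tau$ is $R/(R-\tau)$, by the recursion. This contradiction completes the proof. ∎

## Appendix D. Proofs of Theorems 4 and 5

We consider only regular scenes.

**The case $F\ne N$.** If $F<N$, no fit is exact, by Lemma 1. If $F>N$, choose nonzero $x\in\ker P_1$ and $z\in\ker P_3$. Replace one true rank-one term $a\circ b\circ c$ by

$$\tfrac12(a+tx)\circ b\circ(c+tz)+\tfrac12(a-tx)\circ b\circ(c-tz),$$

and set any remaining terms to zero. The SRI changes by $t^2x\circ b\circ z$, and the observations do not change. For a positive scene and small $t$, this fit is nonnegative. So both models fail unless $F=N$, which we now assume.

**Proof of Theorem 4.** The block-diagonal matrices $M$ with $\bar AM\bar B^\top=0$ form the null space of $\bar A\odot_p\bar B$. If (3) holds, this space is almost surely zero by Theorem 3. Lemma 2(a) then gives recovery for both models.

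If (3) fails, every complex pair $(\bar A,\bar B)$ has such an $M\ne0$. For general block-diagonal $G$, each $M_rG_r$ has $\operatorname{rank}M_r$ distinct nonzero eigenvalues, so it is diagonalizable. The matrix $MG$ then solves (4) for the pair $(\bar A,\bar BG^{-\top})$. Since $G$ can be arbitrarily close to $I$, these pairs are dense. Lemma 3 gives failure on an open set, with positivity when $\min(i,j)\ge L$. ∎

**Proof of Theorem 5.** (a) Real symmetric block-diagonal matrices form a space of dimension $RL(L+1)/2>ij$. Some nonzero one satisfies $\bar AM\bar B^\top=0$. Its blocks are diagonalizable over $\mathbb R$, so Lemma 2(b) applies.

(b) Use diagonal matrices in the same way, with $G=I$.

(c) Choose $i$ independent columns of $P_1$. Construct a nonnegative $A^0$ whose corresponding $i$ rows are free and positive, and which has $[I_L,\dots,I_L]$ in $L$ other rows. Construct $B^0$ likewise. The pair $(P_1A^0,P_2B^0)$ ranges over an open set, and $ij\ge N$. So we can make the $N$ downsampled rank-one terms linearly independent.

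Each $A_r^0B_r^{0\top}$ has only one decomposition into $L$ nonnegative rank-one matrices. Indeed, the identity rows force both $G_r$ and $G_r^{-1}$ to be nonnegative, so $G_r$ is a scaled permutation.

Suppose that a sequence of regular positive scenes with $(A,B)\to(A^0,B^0)$ had wrong nonnegative exact fits. Since $P_3\ge0$, the rescalings in Lemma 2(a) are positive. Each fit thus splits every $S_r$ into $L$ nonnegative rank-one matrices, which are bounded entrywise by $S_r$.

Along a subsequence these matrices converge, necessarily to the terms of $(A^0,B^0)$. Their downsampled versions are then eventually independent. So (4) forces $\Lambda=0$, and the fits are correct. This contradiction shows that all regular positive scenes with $(A,B)$ near $(A^0,B^0)$ are recovered. ∎
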